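\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\df}{\doteq}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]

\title{Aspiration-based Automata Attain the Welfare Limit\\ of Fast Learning in Gaussian Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

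\begin{document}
\maketitle

\begin{abstract}
This paper determines how much welfare payoff-based learning can reach when the number of rounds is small compared with the number $n$ of agents. We consider polymatrix games on the complete graph, with a fixed action set and centered Gaussian payoffs, in which the payoffs of the two parties to an interaction have correlation $\tau$. As $n\to\infty$, the limit is $(1+\tau)V$, where $V$ is the value of a one-agent stochastic control problem. No learning rule exceeds this limit in $o(n)$ rounds, even with exact measurements, free communication and unlimited computation. A learning automaton with aspiration levels comes arbitrarily close to it in a number of rounds independent of $n$. The automaton needs only noisy measurements of its own utility, the scale of the payoffs and a common starting time; it does not know $\tau$. For the two-action Sherrington--Kirkpatrick game, we use the recent proof of full replica symmetry breaking to show that the limit is exactly the fraction $\sqrt{(1+\tau)/2}$ of the maximum welfare. When $\tau=1$, the learned profile is also an approximate Nash equilibrium.
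\end{abstract}

\section{Introduction}\label{sec:intro}

Payoff-based learning is meant for systems that are too large to be optimized centrally. Each agent chooses an action, measures its own utility and adapts. The hope is that the population reaches an outcome that is good for the group. The time available does not usually grow with the size of the system. The relevant question is therefore how much welfare a large population can reach in a short time, and by which rule.

Several payoff-based rules are known to select efficient equilibria or welfare-maximizing profiles \cite{PY,MYP}, and noisy measurements can be handled by repeated sampling \cite{MYAS}. Chasparis \cite{C18,C25} proposed \emph{aspiration-based perturbed learning automata} (APLA) for efficient selection under noise. An agent in APLA keeps a mixed strategy and an aspiration level, and its reinforcement depends on the difference between utility and aspiration. These works fix the game and let time tend to infinity. Fast convergence is known under additional symmetry \cite{BM17}, whereas in the worst case even an approximate equilibrium takes exponentially many rounds \cite{BR}.

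We study typical large games with pairwise interactions. The simplest example is shown in Table~\ref{tb:pair}. Each of $n$ agents chooses an action in $\{+1,-1\}$ and uses it against all the others. Agent $i$ wants to coordinate with $j$ if $J_{ij}>0$, and to differ from $j$ otherwise. The weights are centered Gaussian, and $J_{ij}$ and $J_{ji}$ have correlation $\tau$. The interests of a pair are identical for $\tau=1$, unrelated for $\tau=0$ and opposed for $\tau=-1$. This is the \emph{Sherrington--Kirkpatrick (SK) game} of \cite{GBB}; see also \cite{CG}. From simulations and mean-field calculations for particular reinforcement rules, these papers argue that such games are often unlearnable.

\begin{table}[ht]
\centering
\caption{The interaction of agents $i$ (rows) and $j$ (columns) in the SK game}
\label{tb:pair}
\smallskip
\begin{tabular}{c|cc}
 & $+1$ & $-1$\\ \hline
$+1$ & $J_{ij},\ J_{ji}$ & $-J_{ij},\ -J_{ji}$\\
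$-1$ & $-J_{ij},\ -J_{ji}$ & $J_{ij},\ J_{ji}$
\end{tabular}
\end{table}

We find the best welfare attainable by \emph{any} rule in $o(n)$ rounds, for Gaussian polymatrix games on the complete graph with any fixed number of actions and any $\tau$ (Theorem~\ref{th:main}). This welfare is proportional to $1+\tau$, while the maximum welfare is proportional to $\sqrt{1+\tau}$. In the SK game with $\tau>-1$, the constants can be matched using \cite{Chen}, and as $n\to\infty$
\begin{equation}\label{eq:ratio}
\frac{\text{best welfare reachable in $o(n)$ rounds}}{\text{maximum welfare}}\ \longrightarrow\ \sqrt{\frac{1+\tau}{2}} .
\end{equation}
With unrelated interests, for instance, fast learning can secure $1/\sqrt2$ of the maximum and no more. The upper bound applies even to a planner who dictates all actions and sees all utilities exactly. It is matched, to any fixed accuracy and in a number of rounds independent of $n$, by automata that see only their own noisy utilities. They have the two state variables and the four steps of APLA. Their update maps are different, and they revise once every fixed number of rounds. No result of \cite{C18,C25} is used.

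The closest earlier results concern the optimization of spin glasses, which is the case $\tau=1$ with the matrix $J$ known. Following Subag \cite{Subag}, Montanari \cite{Mon} and El Alaoui, Montanari and Sellke \cite{AMS} developed incremental message passing and described its performance by a martingale control problem; see also \cite{Mourrat}. Our automata adapt their method to noisy payoff feedback, general action sets and unknown $\tau$, with the aspiration level carrying the Onsager correction. That this correction scales with $\tau$ is known \cite{EO,GHN}, and the Gaussian conditioning that we use goes back to \cite{Bolt,BayM}. Huang and Sellke \cite{HS} proved that, in even spin glasses, Lipschitz algorithms cannot exceed the threshold of \cite{AMS}.

These computational results do not give the loss in \eqref{eq:ratio}. The algorithm of \cite{Mon}, run on $J+J\tr$, nearly maximizes the welfare of the SK game for every $\tau$. The loss comes from what play reveals: it shows how the others affect an agent, but not how that agent affects the others. To our knowledge, the exact cost of this missing information was not known, nor that payoff-based automata lose nothing further.

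Section~\ref{sec:games} defines the games and Section~\ref{sec:automata} the automata. Section~\ref{sec:limit} states the main theorem, which is derived in Section~\ref{sec:derivation}. Section~\ref{sec:efficient} obtains \eqref{eq:ratio}, treats Nash equilibria and gives an automaton in closed form. Section~\ref{sec:conclusions} concludes.

\medskip\noindent{\bf Notation:}
\begin{itemize}
\item $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\|\cdot\|$ is the operator norm.
\item A vector $v\in(\R^d)^n$ has blocks $v_1,\dots,v_n$, and $\|v\|_n\df|v|/\sqrt n$.
\item For random vectors, $v\simeq v'$ means that $\|v-v'\|_n\to0$ in probability as $n\to\infty$.
\item $C$ is a constant that depends only on the action set and may change from line to line.
\end{itemize}

\section{Gaussian Polymatrix Games}\label{sec:games}

Each agent $i\in\{1,\dots,n\}$ has the action set $\cA_0$, a fixed finite set of at least two unit vectors that span $\R^d$. An action profile $\alpha\in\cA\df\cA_0^n$ is a vector in $\R^N$, where $N\df nd$, and $|\alpha|^2=n$.

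\begin{definition}[Gaussian polymatrix game]\label{def:game}
Let $\tau\in[-1,1]$, and let $G$ be an $N\times N$ matrix of independent standard Gaussian entries. Set
\begin{equation}\label{eq:J}
J\df\frac{\sqrt{1+\tau}\,(G+G\tr)+\sqrt{1-\tau}\,(G-G\tr)}{2\sqrt n},
\end{equation}
and write $J_{ij}$ for its $d\times d$ blocks. The utilities and the \emph{welfare} are
\[
u_i(\alpha)\df\sum_{j=1}^n\alpha_i\tr J_{ij}\alpha_j=\ip{\alpha_i}{(J\alpha)_i},
\qquad
W(\alpha)\df\frac1n\sum_{i=1}^nu_i(\alpha)=\frac{\ip{\alpha}{J\alpha}}{n}.
\]
\end{definition}

Off-diagonal entries of $J$ have variance $1/n$, and entries in transposed positions have correlation $\tau$. Taking $\cA_0=\{+1,-1\}$ gives the SK game. Taking the standard basis of $\R^d$ gives the usual random polymatrix game with $d$ actions, in which every cell of every pairwise game is drawn independently. The term $j=i$ is a private payoff of order $n^{-1/2}$. A profile chosen independently of $J$ has welfare of order $n^{-1/2}$, so $W$ measures the gain from learning.

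For a $p\times q$ standard Gaussian matrix $\Gamma$, we will use the standard bound
\begin{equation}\label{eq:norm}
\Prob\big[\|\Gamma\|>\sqrt p+\sqrt q+r\big]\le e^{-r^2/2}.
\end{equation}
It gives $\|J\|\le5\sqrt d$ with probability tending to one. A union bound gives $\max_i\|J_{ii}\|\to0$ in probability.

The game is drawn once and played repeatedly. The following property is assumed throughout.

\begin{property}[Measurements]\label{p:noise}
In round $t$, agent $i$ measures $\tilde u_i(t)=u_i(\alpha(t))+\upsilon_i(t)$. Given $J$, the past and $\alpha(t)$, the noise $\upsilon_i(t)$ has mean zero and variance at most $\bar\upsilon^2$. The conditional law of the noise vector depends on $J$ only through past and present utilities.
\end{property}

The noise may be large, unbounded, action-dependent and correlated across agents.

\section{Aspiration-based Automata}\label{sec:automata}

Let $\cX$ be the simplex of mixed strategies on $\cA_0$. For $x\in\cX$, define
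\[
m(x)\df\sum_{a\in\cA_0}x(a)\,a,\qquad S(x)\df\sum_{a\in\cA_0}x(a)\,aa\tr .
\]
Agent $i$ holds a strategy $x_i\in\cX$ and an aspiration vector $\rho_i\in\R^d$. Its aspiration level for action $a$ is $\ip{a}{\rho_i}$. The response of the strategy to deviations from these levels is specified by a design, which is the same for all agents.

\begin{definition}[Design]\label{def:design}
A \emph{design} consists of an integer $K\ge0$, numbers $\sigma_0,\dots,\sigma_K>0$, a distribution $\Lambda_{\rm init}$ on $\cX$, and Markov kernels $\Lambda_0,\dots,\Lambda_{K-1}$ from $\cX\times\R^d$ to $\cX$. Its \emph{reference chain} $X_0,Z_0,\dots,X_K,Z_K$ is generated by
\[
X_0\sim\Lambda_{\rm init},\qquad Z_k\sim\mathcal N(0,\sigma_k^2I_d),\qquad X_{k+1}\sim\Lambda_k(X_k,Z_k),
\]
with $Z_k$ independent of the earlier variables. Writing $M_k\df m(X_k)$, $M_{-1}\df0$ and $D_k\df M_k-M_{k-1}$, we require:
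\begin{enumerate}
\item[(a)] $\E[D_{k+1}\mid X_0,Z_0,\dots,Z_{k-1},X_k]=0$ for $k<K$, and $X_K$ is almost surely a pure strategy;
\item[(b)] $\E|D_k|^2=\sigma_k^2$ for $k\le K$;
\item[(c)] for some $\ell<\infty$, the total variation distance between $\Lambda_k(x,z)$ and $\Lambda_k(x,z')$ is at most $\ell|z-z'|$ for all $k,x,z,z'$.
\end{enumerate}
We set $b_k\df\E\ip{D_k}{Z_{k-1}}/\sigma_{k-1}^2$ for $1\le k\le K$. The \emph{value} of the design is $\val\df\sum_{k=1}^K\E\ip{D_k}{Z_{k-1}}$.
\end{definition}

The automaton is given in Table~\ref{tb:rule}. Apart from the design, its only parameter is the perturbation factor $\lambda\in(0,1)$. Time is divided into \emph{periods} of $L\df\lceil\lambda^{-3}\rceil$ rounds.

\begin{table}[t]
\caption{The aspiration-based automaton of agent $i$}
\label{tb:rule}
\smallskip
\centering
\fbox{\begin{minipage}{0.94\textwidth}
Compute $\hat\tau_i$ by \eqref{eq:tauhat}. Draw $x_i(0)\sim\Lambda_{\rm init}$ and set $\rho_i(0)=0$. Write $m_i(k)\df m(x_i(k))$ and $m_i(-1)\df0$. In period $k=0,\dots,K-1$:
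\begin{enumerate}
\item (\textbf{action update}) In each round $t$ of the period, draw $\alpha_i(t)$ from $\tilde x_i\df(1-\lambda)x_i(k)+\lambda\,{\rm unif}$.
\item (\textbf{evaluation}) Compare the measurements with the aspiration levels, and form the \emph{surprise}
\begin{equation}\label{eq:surprise}
y_i(k)\df\frac1L\sum_{t}S(\tilde x_i)^{-1}\alpha_i(t)\,\big[\tilde u_i(t)-\ip{\alpha_i(t)}{\rho_i(k)}\big].
\end{equation}
\item (\textbf{strategy update}) Draw $x_i(k+1)\sim\Lambda_k(x_i(k),y_i(k))$.
\item (\textbf{aspiration update}) Set
\begin{equation}\label{eq:aspiration}
\rho_i(k+1)=\rho_i(k)+y_i(k)+\hat\tau_i\,b_{k+1}\,[m_i(k)-m_i(k-1)].
\end{equation}
\end{enumerate}
From then on, play an action $\hat\alpha_i$ of largest probability under $x_i(K)$. All draws use private, independent randomness.
\end{minipage}}
\end{table}

The first two terms of \eqref{eq:aspiration} move the aspiration to the payoffs just experienced. The third anticipates an echo. The others react to agent $i$'s latest change of strategy, and when payoffs are correlated their reaction changes $i$'s utility in a predictable way. With both effects built into the aspiration, each surprise contains only new information.

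The strength of the echo is estimated at the start. Fix distinct actions $a^+,a^-$, and let $w\df(a^+-a^-)/2$. For $\mu\in[-1,1]$, let $x[\mu]$ give probability $(1\pm\mu)/2$ to $a^\pm$. To \emph{probe with $\mu$}, an agent runs steps 1 and 2 with zero aspiration for two periods, first with strategy $x[\mu]$ and then with $x[-\mu]$. From the two surprises $y,y'$ it records $\ip{w}{y-y'}/(2|w|^2)$. Let $H\df\lceil1/\lambda\rceil$. For $h=1,\dots,H$, agent $i$ probes with a fresh uniform sign $\xi_{h,i}$ and records $z_{h,i}$. It then probes with $\sin z_{h,i}$ and records $z'_{h,i}$. Its estimate is
\begin{equation}\label{eq:tauhat}
\hat\tau_i\df\frac{\sqrt e}{H}\sum_{h=1}^H\xi_{h,i}\,z'_{h,i}.
\end{equation}
Learning ends after $(4H+K)L$ rounds, whatever the value of $n$.

\section{The Welfare Limit}\label{sec:limit}

\subsection{Terminology and notation}

We compare the automata with a much larger class of methods.

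\begin{definition}[Procedure]
A \emph{$T$-round procedure} has a random seed $\omega$ independent of $J$. In round $t\le T$, it chooses $v_t\in\R^N$ and observes $Jv_t$. It then outputs a profile in $\cA$. Each choice is an arbitrary measurable function of $\omega$ and the earlier observations, and may depend on $n$ and $\tau$.
\end{definition}

Choosing $v_t=\alpha(t)$ reveals all utilities of round $t$, and the noise can be simulated from the seed. Hence the profile played in round $T+1$ under any payoff-based rule is the output of a $T$-round procedure. This remains true if the agents observe each other's actions and utilities and communicate freely.

\begin{definition}[Control problem]\label{def:V}
Let $B$ be a standard $d$-dimensional Brownian motion with respect to a filtration $(\cG_s)_{s\in[0,1]}$, and let $a$ be a $\cG_1$-measurable random element of $\cA_0$. Write $\bar a_s\df\E[a\mid\cG_s]$. The pair $(a,B)$ is \emph{admissible} if
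\begin{equation}\label{eq:commit}
\E|\bar a_s|^2\ge s\qquad\text{for all }s\in[0,1].
\end{equation}
Let $V\df\sup\E\ip{a}{B_1}$, over all admissible pairs on all filtered probability spaces.
\end{definition}

In this problem, one agent watches its payoff vector being revealed and must commit gradually to an action, at least at the rate \eqref{eq:commit}. The number $V\in[0,\sqrt d]$ depends only on $\cA_0$.

\subsection{Main result}

\begin{theorem}[Welfare limit]\label{th:main}
Consider the games of Definition~\ref{def:game}, with measurements satisfying Property~\ref{p:noise}, and let $\delta>0$.
\begin{itemize}
\item[(a)] There is $\kappa>0$, depending only on $\cA_0$ and $\delta$, such that for all sufficiently large $n$ and all $\tau\in[-1,1]$, the output $\alpha$ of any procedure with at most $\kappa n$ rounds satisfies
\[
\Prob\big[W(\alpha)>(1+\tau)V+\delta\big]\le e^{-\kappa n}.
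\]
\item[(b)] There are a design and a factor $\lambda$, depending only on $\cA_0$, $\bar\upsilon$ and $\delta$, such that for every $\tau\in[-1,1]$ and all sufficiently large $n$, the profile $\hat\alpha$ learned by the automata of Table~\ref{tb:rule} satisfies
\[
\Prob\big[W(\hat\alpha)\ge(1+\tau)V-\delta\big]\ge1-\delta.
\]
\end{itemize}
Probabilities are taken over the game, the noise and the random choices.
\end{theorem}

The linear time scale in (a) is the right one for procedures: in $nd$ rounds a procedure can read all of $J$ and output a maximizer of $W$.

\section{Technical Derivation}\label{sec:derivation}

We first express what a procedure observes in terms of independent Gaussian vectors. This representation contains the whole dependence on $\tau$, and both parts of the theorem are derived from it.

\subsection{Innovations}

\begin{lemma}\label{lm:innov}
Let $\omega$ be independent of $J$, and let $T\le N$. Consider a recursive construction of vectors $e_1,g_1,\dots,e_T,g_T$ in $\R^N$, with $\cF_t\df\sigma(\omega,g_1,\dots,g_t)$, in which $e_t$ is any $\cF_{t-1}$-measurable unit vector orthogonal to $e_1,\dots,e_{t-1}$. Then $g_t$ can be defined from $Je_t$, the past and fresh randomness so that the following hold.
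\begin{itemize}
\item[(a)] The vector $g_t$ is standard Gaussian and independent of $\cF_{t-1}$, and $Je_t$ is $\cF_t$-measurable.
\item[(b)] With $E\df[e_1\cdots e_T]$ and $\Gamma\df[g_1\cdots g_T]$,
\begin{equation}\label{eq:innov}
\sqrt n\,JE=\Gamma+\tau E\Gamma\tr E+ER,
\end{equation}
where the $T\times T$ matrix $R$ satisfies $\Prob[\|R\|>r]\le81^Te^{-r^2/16}$ for all $r>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $e_s$ is fixed before $Je_s$ is observed. By induction, the law of $J$ given $\cF_{t-1}$ is therefore its Gaussian law conditioned on the values of $Je_1,\dots,Je_{t-1}$, with the $e_s$ treated as deterministic.

The law of $J$ is invariant under orthogonal changes of basis, so we work in an orthonormal basis that begins with $e_1,\dots,e_t$. The first $t-1$ columns are known, and each entry is correlated only with its transpose. Hence the entries $\sqrt n\ip{e_s}{Je_t}$ of column $t$ are conditionally independent. Their laws are
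\[
\mathcal N\big(\tau\sqrt n\ip{e_t}{Je_s},\,1-\tau^2\big)\quad(s<t),\qquad\mathcal N(0,1+\tau)\quad(s=t),
\]
and $\mathcal N(0,1)$ in the remaining directions. Define $g_t$ by standardizing these entries, using a fresh standard Gaussian wherever the variance is zero. This proves (a).

By construction, $\sqrt n\ip{e_t}{Je_s}=\ip{e_t}{g_s}$ for $s<t$. Put $\zeta_{st}\df\ip{e_s}{g_t}$ for $s\le t$, $\theta\df\sqrt{1-\tau^2}-1$ and $\theta'\df\sqrt{1+\tau}-1$. Then
\[
\sqrt n\,Je_t=g_t+\tau\sum_{s<t}\ip{g_s}{e_t}e_s+\theta\sum_{s<t}\zeta_{st}e_s+\theta'\zeta_{tt}e_t .
\]
This is \eqref{eq:innov}, with $R_{st}=\theta\zeta_{st}$ for $s<t$, $R_{tt}=(\theta'-\tau)\zeta_{tt}$, and $R_{st}=-\tau\zeta_{ts}$ for $s>t$.

The vectors $e_1,\dots,e_t$ are orthonormal and $\cF_{t-1}$-measurable. By (a), the $\zeta_{st}$, $s\le t$, are thus independent standard Gaussians. Their coefficients in $R$ have absolute value at most one. For fixed unit vectors $p,q$, the variable $p\tr Rq$ is therefore centered Gaussian with variance at most $2$. The unit sphere of $\R^T$ has a $1/4$-net of size at most $9^T$, and $\|R\|$ is at most twice the maximum of $p\tr Rq$ over the net \cite[Chapter~4]{Ver}. A union bound gives (b).
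\end{proof}

Suppose that a profile $\alpha$ lies in the span of $e_1,\dots,e_T$, so that $\alpha=\sqrt n\,Ec$ for a unit vector $c\in\R^T$. Multiplying \eqref{eq:innov} by $c$, and then taking the inner product with $\alpha$, gives
\begin{equation}\label{eq:key}
J\alpha=\Gamma c+\frac{\tau}{\sqrt n}E\Gamma\tr\alpha+ERc,
\qquad
W(\alpha)=(1+\tau)\frac{\ip{\alpha}{\Gamma c}}{n}+\frac{c\tr Rc}{\sqrt n}.
\end{equation}

\subsection{Upper bound for all procedures}\label{sec:upper}

Given a procedure, add a last round in which it queries its output $\alpha$, and let $T\le N$ be the new number of rounds. Orthonormalize the queries in order. If a query lies in the span of the earlier vectors, take any new orthogonal unit vector in its place. No information is lost. Lemma~\ref{lm:innov} applies, $\alpha$ is $\cF_T$-measurable, and \eqref{eq:key} holds.

The difficulty is that $c$ depends on the whole history. We will condition on an approximate value of $c$. This costs entropy of order $T$, which is too little to change what a typical agent sees.

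Fix $\eta\in(0,1]$. Let $\cC$ be the set of points of $(\eta/\sqrt T)\mathbb Z^T$ in the unit ball. The lattice cubes centered at these points lie in the ball of radius $2$, whose volume is at most $(8\pi e/T)^{T/2}$. Hence $\cC$ has at most $(9/\eta)^T$ elements. Round each coordinate of $c$ toward zero to obtain $\hat c\in\cC$. Then $|c-\hat c|\le\eta$ and $\hat c_tc_t\ge\hat c_t^2$ for all $t$.

\begin{lemma}\label{lm:entropy}
For every fixed $c^\circ\in\cC$ and $\delta>0$,
\[
\Prob\big[\hat c=c^\circ,\ \ip{\alpha}{\Gamma c^\circ}\ge n(V+\delta)\big]\le e^{-n\delta^2/2}.
\]
\end{lemma}

\begin{proof}
Suppose that the event has probability $p>0$, and let $\Q$ be $\Prob$ conditioned on it.

\emph{Step 1: restoring Gaussian innovations.} The relative entropy of $\Q$ with respect to $\Prob$ is $\log(1/p)$. Let $\nu_t$ be the law of $g_t$ given $\cF_{t-1}$ under $\Q$, and let $\nu\df\mathcal N(0,I_N)$. The chain rule gives $\sum_t\E_\Q{\rm KL}(\nu_t\|\nu)\le\log(1/p)$. Talagrand's inequality \cite{Tal} states that the squared quadratic Wasserstein distance between $\nu_t$ and $\nu$ is at most $2\,{\rm KL}(\nu_t\|\nu)$. Since $\nu_t$ is absolutely continuous, the optimal coupling is given by a map, which can be chosen measurably in the past \cite[Chapters 5 and 9]{Vil}. Let $\tilde g_t$ be the image of $g_t$ under this map. Under $\Q$, the vector $\tilde g_t$ is standard Gaussian, $\cF_t$-measurable and independent of $\cF_{t-1}$, and
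\[
\sum_t\E_\Q|g_t-\tilde g_t|^2\le2\log(1/p).
\]
Since $|\alpha|=\sqrt n$ and $|c^\circ|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:transport}
n(V+\delta)\le\E_\Q\Big\langle\alpha,\sum_tc_t^\circ\tilde g_t\Big\rangle+\sqrt{2n\log(1/p)}.
\end{equation}

\emph{Step 2: the output is partly decided in advance.} Let $q_t\df\sum_{s\le t}(c_s^\circ)^2$ and $w_t\df\sqrt n\sum_{s\le t}c_s^\circ e_s$. The vector $w_t$ is $\cF_{t-1}$-measurable, and $\Q$-almost surely
\[
\ip{\alpha}{w_t}=n\sum_{s\le t}c_s^\circ c_s\ge nq_t=|w_t|^2.
\]
Take the conditional expectation and apply Cauchy--Schwarz to get
\begin{equation}\label{eq:decided}
\big|\E_\Q[\alpha\mid\cF_{t-1}]\big|^2\ge nq_t.
\end{equation}

\emph{Step 3: an admissible pair.} Work under $\Q$, and choose an agent $\iota$ uniformly and independently. Define $B$ at the times $q_t$ by $B_0=0$ and $B_{q_t}-B_{q_{t-1}}=c_t^\circ\tilde g_{t,\iota}$. Interpolate by independent Brownian bridges, and continue on $[q_T,1]$ by an independent Brownian motion. For $q_{t-1}\le s<q_t$, let $\cG_s$ be generated by $\iota$, $\cF_{t-1}$ and $(B_r)_{r\le s}$. For $s\ge q_T$, use $\cF_T$ in place of $\cF_{t-1}$.

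By Step 1, the increments of $B$ after time $q_{t-1}$ form a Brownian motion that is independent of $\iota$, $\cF_{t-1}$ and the earlier bridges. Hence $B$ is a Brownian motion with respect to $(\cG_s)$. Let $a\df\alpha_\iota$. For $q_{t-1}\le s<q_t$, Jensen's inequality and \eqref{eq:decided} give
\[
\E_\Q|\bar a_s|^2\ge\frac1n\,\E_\Q\big|\E_\Q[\alpha\mid\cF_{t-1}]\big|^2\ge q_t\ge s.
\]
For $s\ge q_T$, we have $\bar a_s=a$, a unit vector. Thus $(a,B)$ is admissible. The expectation in \eqref{eq:transport} equals $n\E_\Q\ip{a}{B_1}\le nV$. Therefore $n\delta\le\sqrt{2n\log(1/p)}$, as claimed.
\end{proof}

\begin{proposition}\label{pr:upper}
For $\delta\in(0,1]$,
\[
\Prob\big[W(\alpha)>(1+\tau)V+5\delta\big]\le(27\sqrt d/\delta)^Te^{-n\delta^2/2}+e^{-N/2}+81^Te^{-n\delta^2/16}.
\]
\end{proposition}

\begin{proof}
Take $\eta=\delta/(3\sqrt d)$. Apply Lemma~\ref{lm:entropy} with a union bound over $\cC$, together with \eqref{eq:norm} and Lemma~\ref{lm:innov}(b). Outside an event of the stated probability,
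\[
\ip{\alpha}{\Gamma\hat c}\le n(V+\delta),\qquad\|\Gamma\|\le3\sqrt N,\qquad\|R\|\le\delta\sqrt n.
\]
Then $\ip{\alpha}{\Gamma c}\le n(V+2\delta)$. Now use \eqref{eq:key} and $0\le1+\tau\le2$.
\end{proof}

\subsection{Nearly optimal designs}

\begin{proposition}\label{pr:design}
For every $\delta>0$, there is a design with $\val\ge V-\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: creating slack.} Choose an admissible pair with $\E\ip{a}{B_1}\ge V-\delta/3$, and extend $B$ independently beyond time $1$. For $\epsilon\in(0,1)$, replace $\cG_s$ by $\cG_{s+\epsilon}$ and $B_s$ by $B_{s+\epsilon}-B_\epsilon$. The objective falls by at most $\E|B_\epsilon|\le\sqrt{d\epsilon}$. For small $\epsilon$, the new pair satisfies
\[
\E\ip{a}{B_1}\ge V-2\delta/3,\qquad\E|\bar a_s|^2\ge\min\{s+\epsilon,1\}.
\]

\emph{Step 2: choosing the times.} Set $s_0\df0$ and $s_{k+1}\df\E|\bar a_{s_k}|^2$. This sequence increases strictly until it reaches $1$, which takes finitely many steps. Let $K$ be the first index with $s_{K+1}=1$. Then $\E|a-\bar a_{s_K}|^2=0$. For $k\le K$, let $X_k$ be the law of $a$ given $\cG_{s_k}$, and let
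\[
Z_k\df B_{s_{k+1}}-B_{s_k},\qquad\sigma_k^2\df s_{k+1}-s_k.
\]
Then $M_k=\bar a_{s_k}$ is a martingale, $X_K$ is pure, and $\E|D_k|^2=\E|M_k|^2-\E|M_{k-1}|^2=\sigma_k^2$. The vector $Z_k$ is independent of $\cG_{s_k}$ and is $\cG_{s_{k+1}}$-measurable. Consequently,
\[
\E\ip{a}{B_1}=\sum_{k=0}^K\E\ip{a}{Z_k}=\sum_{k=0}^{K-1}\E\ip{D_{k+1}}{Z_k}.
\]

\emph{Step 3: removing memory.} Let $\Lambda_{\rm init}$ be the law of $X_0$, and let $\Lambda_k^\circ$ be the conditional law of $X_{k+1}$ given $(X_k,Z_k)$. By induction, the reference chain of these kernels has the same law for each triple $(X_k,Z_k,X_{k+1})$ as the process of Step 2. In particular, $\E[D_{k+1}\mid X_k]=0$. With the Markov property, this gives Definition~\ref{def:design}(a). Condition (b) and the value are unchanged.

\emph{Step 4: smoothing.} For $\eta\in(0,1)$ and $\xi\sim\mathcal N(0,I_d)$, set
\begin{equation}\label{eq:smooth}
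\Lambda_k(x,z)\df\E\,\Lambda_k^\circ\big(x,\sqrt{1-\eta^2}\,z+\eta\sigma_k\xi\big).
\end{equation}
The vector $Z_k'\df\sqrt{1-\eta^2}Z_k+\eta\sigma_k\xi$ has the same law as $Z_k$, so (a) and (b) still hold. The total variation distance between $\mathcal N(z,s^2I_d)$ and $\mathcal N(z',s^2I_d)$ is at most $|z-z'|/s$, so (c) holds with $\ell=\max_k1/(\eta\sigma_k)$. Since $\E[Z_k\mid Z_k']=\sqrt{1-\eta^2}Z_k'$, the value is multiplied by $\sqrt{1-\eta^2}$. It remains to take $\eta$ small.
\end{proof}

\subsection{The reference population}

The next lemma places $n$ independent copies of a one-agent process on the same probability space as the game. Boldface denotes the vector of the $n$ copies.

\begin{lemma}\label{lm:reference}
Let $X_0,Z_0,\dots,X_K,Z_K$ be random vectors such that $Z_k\sim\mathcal N(0,\sigma_k^2I_d)$, with $\sigma_k>0$, is independent of the earlier variables. Let $D_k\in\R^d$ be a bounded function of $X_0,\dots,X_k$, and suppose that $\E\ip{D_j}{D_k}=\sigma_k^2\mathbf 1_{\{j=k\}}$. For $n>K$, one can construct $n$ independent copies of this sequence jointly with $J$ so that:
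\begin{itemize}
\item[(a)] given $J$ and all earlier variables, the copies of $X_k$ are drawn independently, each from its conditional law given its own past;
\item[(b)] $\mathbf Z_k$ is a function of $J$, the earlier variables and fresh randomness, and
\[
J\mathbf D_k\simeq\mathbf Z_k+\tau\sum_{j<k}\frac{\E\ip{D_k}{Z_j}}{\sigma_j^2}\,\mathbf D_j .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Use the seed to make the draws in (a). Obtain $e_k$ from $\mathbf D_k$ by orthonormalization, as in Section~\ref{sec:upper}. Let $g_k$ be given by Lemma~\ref{lm:innov}, with indices starting at zero, and set $\mathbf Z_k\df\sigma_kg_k$. By Lemma~\ref{lm:innov}(a), the $n$ copies are independent and have the prescribed law.

The law of large numbers gives $\ip{\mathbf D_j}{\mathbf D_k}/n\to\sigma_k^2\mathbf 1_{\{j=k\}}$ in probability, so $\sigma_k\sqrt n\,e_k\simeq\mathbf D_k$. Multiply column $k$ of \eqref{eq:innov} by $\sigma_k$. Since $\|J\|$, $\|R\|$ and $\|g_j\|_n$ are bounded in probability,
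\[
J\mathbf D_k\simeq\mathbf Z_k+\tau\sum_{j=0}^K\frac{\ip{\mathbf Z_j}{\mathbf D_k}}{n\sigma_j^2}\,\mathbf D_j .
\]
Finally, $\ip{\mathbf Z_j}{\mathbf D_k}/n\to\E\ip{Z_j}{D_k}$, which is zero for $j\ge k$.
\end{proof}

The lemma applies to the reference chain of a design. There, Definition~\ref{def:design}(a) makes the $D_k$ orthogonal and gives $\E\ip{D_k}{Z_j}=0$ unless $j=k-1$. Hence
\begin{equation}\label{eq:echo}
J\mathbf D_0\simeq\mathbf Z_0,\qquad J\mathbf D_k\simeq\mathbf Z_k+\tau b_k\mathbf D_{k-1}\quad(1\le k\le K).
\end{equation}
The vector $\mathbf M_K=\sum_k\mathbf D_k$ is an action profile. By \eqref{eq:echo} and the law of large numbers, in probability,
\begin{equation}\label{eq:refwelfare}
W(\mathbf M_K)\to\sum_{k=0}^K\E\ip{M_K}{Z_k}+\tau\sum_{k=1}^Kb_k\sigma_{k-1}^2=(1+\tau)\val.
\end{equation}

\subsection{The perturbed population with noisy measurements}

We now fix a design and show that the automata follow the reference population. Call a random quantity $Y$ \emph{negligible} if, for every $r>0$, there is $\lambda_0>0$ such that
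\[
\limsup_{n\to\infty}\Prob[|Y|>r]\le r\qquad\text{whenever }\lambda\le\lambda_0.
\]
Here $\lambda_0$ may depend on $r$, $\cA_0$, $\bar\upsilon$ and the design, but not on $\tau$ or on the law of the noise. Write $v\approx v'$ if $\|v-v'\|_n$ is negligible. This relation is transitive, is implied by $\simeq$, and is preserved under multiplication by $J$.

\begin{lemma}\label{lm:estimate}
Consider a period in which the agents hold strategies $x_i$ and aspirations $\rho_i$. Let $m\df(m(x_i))_i$, and let $y$ be the vector of surprises. Given $J$ and the history before the period,
\[
\E\|y-(Jm-\rho)\|_n^2\le C\lambda\big(\|J\|^2+\|\rho\|_n^2+\bar\upsilon^2\big)+C\lambda^{-2}\max_i\|J_{ii}\|^2.
\]
\end{lemma}

\begin{proof}
Since $\cA_0$ spans $\R^d$ and $S(\tilde x_i)\succeq\lambda S({\rm unif})$, we have $\|S(\tilde x_i)^{-1}\|\le C/\lambda$. Let $\tilde m_i\df m(\tilde x_i)$. The agents draw their actions independently and the noise is centered. Each summand in \eqref{eq:surprise} therefore has conditional mean
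\[
\sum_{j\ne i}J_{ij}\tilde m_j-\rho_i+S(\tilde x_i)^{-1}\E[\alpha_i\alpha_i\tr J_{ii}\alpha_i].
\]
This differs from $(J\tilde m)_i-\rho_i$ by at most $C\|J_{ii}\|/\lambda$. Moreover, $\|J\tilde m-Jm\|_n\le2\lambda\|J\|$.

The centered summands are martingale differences in $t$. Since $\sum_iu_i(\alpha)^2\le|J\alpha|^2\le n\|J\|^2$, their contribution to the mean square is at most $C(\|J\|^2+\|\rho\|_n^2+\bar\upsilon^2)/(\lambda^2L)$. The claim follows from $L\ge\lambda^{-3}$.
\end{proof}

\begin{lemma}\label{lm:calibrate}
The estimates \eqref{eq:tauhat} satisfy $\hat\tau\approx\tau\mathbf 1$.
\end{lemma}

\begin{proof}
Let $J^\circ_{ij}\df w\tr J_{ij}w/|w|^2$. This $n\times n$ matrix has the law \eqref{eq:J} with $d=1$ and the same $\tau$, and $\|J^\circ\|\le\|J\|$. For a scalar $\mu$, we have $m(x[\mu])-m(x[-\mu])=2\mu w$. When the agents probe with a vector $\mu\in[-1,1]^n$, they therefore record $J^\circ\mu$ plus an error. By Lemma~\ref{lm:estimate}, the expected $\|\cdot\|_n$-norm of this error, given $J$, is at most
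\[
C\sqrt\lambda\,(\|J\|+\bar\upsilon)+C\lambda^{-1}\max_i\|J_{ii}\|.
\]
The average of these norms over the $2H$ probes is thus negligible. Because the sine is $1$-Lipschitz, it follows that
\[
\hat\tau\approx\frac{\sqrt e}{H}\sum_{h=1}^H\boldsymbol\xi_h\odot J^\circ\sin(J^\circ\boldsymbol\xi_h),
\]
where the product $\odot$ and the sine act coordinatewise.

Apply Lemma~\ref{lm:reference} to $J^\circ$, taking for the successive $X_k=D_k$ the variables $\xi_1,\sin Z_1,\dots,\xi_H,\sin Z_H$. Here $Z_h$ and $Z_h'$ denote the Gaussian variables that follow $\xi_h$ and $\sin Z_h$. These $D_k$ are independent and centered. Since $Z_h\sim\mathcal N(0,1)$, we have $\E[Z_h\sin Z_h]=e^{-1/2}$, and the lemma gives
\[
J^\circ\boldsymbol\xi_h\simeq\mathbf Z_h,\qquad J^\circ\sin\mathbf Z_h\simeq\mathbf Z_h'+\tau e^{-1/2}\boldsymbol\xi_h .
\]
Hence $\hat\tau-\tau\mathbf 1\approx(\sqrt e/H)\sum_h\boldsymbol\xi_h\odot\mathbf Z_h'$. As $n\to\infty$, the squared $\|\cdot\|_n$-norm of the right side converges in probability to a number that is at most $e/H\le e\lambda$.
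\end{proof}

\begin{proposition}\label{pr:track}
For any design, $W(\hat\alpha)-(1+\tau)\val$ is negligible.
\end{proposition}

\begin{proof}
After calibration, run the automata and the reference population of the design with the same $J$ and with $x(0)=\mathbf X_0$. At the end of period $k$, condition on $J$ and on everything generated so far. Independently for each $i$, draw $x_i(k+1)$ and $X_{k+1,i}$ from a maximal coupling of
\[
\Lambda_k(x_i(k),y_i(k))\quad\text{and}\quad\Lambda_k(X_{k,i},Z_{k,i}).
\]
Each population receives the draws prescribed for it in Table~\ref{tb:rule} or Lemma~\ref{lm:reference}(a). Each therefore keeps its joint law with $J$.

Let $f_k$ be the fraction of agents whose two strategies differ at some index $j\le k$. Put $\bar\rho(0)\df0$ and $\bar\rho(k)\df J\mathbf M_{k-1}+\tau b_k\mathbf D_{k-1}$ for $k\ge1$. We prove by induction that $f_k$ is negligible and $\rho(k)\approx\bar\rho(k)$. Both statements hold for $k=0$.

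Suppose that they hold for some $k<K$. For $j\le k$, we have $\|m(j)-\mathbf M_j\|_n\le2\sqrt{f_k}$, so $m(j)\approx\mathbf M_j$. Also, $\|\bar\rho(k)\|_n$ exceeds $\|J\|$ by at most a constant of the design. Lemma~\ref{lm:estimate} and \eqref{eq:echo} then give
\begin{equation}\label{eq:track}
y(k)\approx Jm(k)-\rho(k)\approx J\mathbf M_k-\bar\rho(k)\approx\mathbf Z_k .
\end{equation}
By Definition~\ref{def:design}(c), the conditional expectation of $f_{k+1}-f_k$ is at most $\ell\|y(k)-\mathbf Z_k\|_n$. Hence $f_{k+1}$ is negligible. By \eqref{eq:track}, $\rho(k)+y(k)\approx J\mathbf M_k$. Since $|m_i(k)-m_i(k-1)|\le2$ for every $i$, Lemma~\ref{lm:calibrate} and \eqref{eq:aspiration} give
\[
\rho(k+1)\approx J\mathbf M_k+\tau b_{k+1}\mathbf D_k=\bar\rho(k+1).
\]
This completes the induction.

Since $X_K$ is pure, $\hat\alpha$ and $\mathbf M_K$ differ for at most a fraction $f_K$ of the agents. Thus $|W(\hat\alpha)-W(\mathbf M_K)|\le4\|J\|\sqrt{f_K}$, and \eqref{eq:refwelfare} completes the proof.
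\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We may assume $\delta\le1$. For (a), apply Proposition~\ref{pr:upper} with $\delta/5$ in place of $\delta$ and with $T\le\kappa n+1$. For small $\kappa$ and large $n$, its bound is below $e^{-\kappa n}$. For (b), Proposition~\ref{pr:design} provides a design with $\val\ge V-\delta/4$. By Proposition~\ref{pr:track}, we can choose $\lambda$, independently of $\tau$, so that $W(\hat\alpha)\ge(1+\tau)\val-\delta/2$ with probability at least $1-\delta$ for all large $n$. \qed

\section{Efficiency of the Learned Outcomes}\label{sec:efficient}

\subsection{The fraction of the maximum welfare}

Let $W^*(\tau)\df\max_{\alpha\in\cA}W(\alpha)$. Let $P_*$ be the ground-state energy of the SK model, that is, the limit in probability of $n^{-3/2}\max_{\alpha\in\{\pm1\}^n}\sum_{i<j}G_{ij}\alpha_i\alpha_j$. Its numerical value is about $0.7632$ \cite{CR}.

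We recall some known facts about $P_*$. For a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$, let $\Psi$ solve
\[
\Psi_s+\tfrac12\big(\Psi_{yy}+\gamma(s)\Psi_y^2\big)=0,\qquad\Psi(1,y)=|y|.
\]
Then $P_*$ is the minimum over $\gamma$ of $\Psi(0,0)-\frac12\int_0^1s\gamma(s)\,ds$ \cite{AC}. Fix the minimizer, and let $dY_s=\gamma(s)\Psi_y(s,Y_s)\,ds+dB_s$ with $Y_0=0$. The function $\Psi(s,\cdot)$ is smooth, convex and $1$-Lipschitz for $s<1$, and tends uniformly to $|\cdot|$ as $s\uparrow1$. The process $\Psi_y(s,Y_s)$ is a martingale, and $\E\Psi_y(s,Y_s)^2=s$ on the support of $d\gamma$ \cite{CHL}. Finally, H.-B.~Chen \cite[Theorem~1.3]{Chen}, building on Lopatto \cite{Lop}, proved that $\gamma$ is smooth and that this support is all of $[0,1)$. These facts are used only for the inequality $V\ge P_*$ below.

\begin{proposition}\label{pr:ratio}
Let $\tau\in(-1,1]$.
\begin{itemize}
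\item[(a)] For every action set and every $\delta>0$, with probability tending to one,
\[
(1+\tau)V\le\sqrt{(1+\tau)/2}\;W^*(\tau)+\delta.
\]
\item[(b)] In the SK game, $V=P_*$ and $W^*(\tau)\to\sqrt{2(1+\tau)}\,P_*$ in probability. Hence \eqref{eq:ratio} holds.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:J}, $W(\alpha)=\sqrt{1+\tau}\,\ip{\alpha}{G\alpha}/n^{3/2}$. Thus $W^*(\tau)=\sqrt{(1+\tau)/2}\,W^*(1)$ when both games are built from the same $G$. Theorem~\ref{th:main}(b), applied with $\tau=1$ and arbitrarily small errors, shows that $W^*(1)\ge2V-\delta$ with probability tending to one. Multiply this inequality by $(1+\tau)/2$.

(b) The same formula for $W$ gives the limit of $W^*(\tau)$, and then (a) gives $V\le P_*$. For the reverse inequality, we use the martingale of \cite{Mon,AMS}. Let $a\df\lim_{s\uparrow1}\Psi_y(s,Y_s)$. Then $|a|\le1$ and $\E a^2=1$, so $a\in\{\pm1\}$. Also, $\bar a_s=\Psi_y(s,Y_s)$ has second moment $s$. Hence $(a,B)$ is admissible. By convexity, $\Psi_y(s,\cdot)$ tends to the sign function locally uniformly away from zero, so $aY_1=|Y_1|$. It\^o's formula and the equation for $Y$ give, respectively,
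\[
\E|Y_1|=\Psi(0,0)+\frac12\int_0^1s\gamma(s)\,ds,\qquad\E[aY_1]=\E[aB_1]+\int_0^1s\gamma(s)\,ds.
\]
Equating them yields $\E[aB_1]=P_*$.
\end{proof}

The ratio $\sqrt{(1+\tau)/2}$ is the correlation between $J_{ij}$ and $J_{ij}+J_{ji}$. In the SK game, the efficiency of fast learning thus equals the correlation between an agent's own stake in an interaction and the group's stake in it.

\subsection{Nash equilibria}

We measure the distance of a profile from equilibrium by the average gain from deviating,
\[
\gap(\alpha)\df\frac1n\sum_{i=1}^n\Big[\max_{a\in\cA_0}u_i(a,\alpha_{-i})-u_i(\alpha)\Big].
\]

\begin{proposition}\label{pr:nash}
For every action set, the following hold.
\begin{itemize}
\item[(a)] If $\tau=1$ and $\delta\le1$, then the profile of Theorem~\ref{th:main}(b) satisfies $W(\hat\alpha)\ge2V-\delta$ and $\gap(\hat\alpha)\le C\delta^{1/3}$, with probability at least $1-2\delta$ for all large $n$.
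\item[(b)] There is $\kappa>0$ such that, if $|\tau|\le\kappa$, the output $\alpha$ of any procedure with at most $\kappa n$ rounds satisfies $\gap(\alpha)\ge\kappa$ with probability tending to one.
\end{itemize}
\end{proposition}

\begin{proof}
Let $F(z)\df\max_{a\in\cA_0}\ip{a}{z}$. Since $u_i(a,\alpha_{-i})=\ip{a}{(J\alpha)_i}+a\tr J_{ii}(a-\alpha_i)$, the quantity
\[
\Delta(\alpha)\df\frac1n\sum_iF((J\alpha)_i)-W(\alpha)
\]
differs from $\gap(\alpha)$ by at most $2\max_i\|J_{ii}\|$. It is therefore enough to bound $\Delta$.

(a) Split the agents in advance into $k\df\lceil\delta^{-2/3}\rceil$ groups of size at most $2n/k$. By \eqref{eq:norm}, with probability tending to one, the principal submatrix of $J$ for each group has norm at most $Ck^{-1/2}$. Consider the procedure that simulates the automata and then queries $J\hat\alpha$. It lets each agent of one group switch to a maximizer of $\ip{a}{(J\hat\alpha)_i}$, choosing the group with the largest total gain. Let $\alpha'$ be the result. As $J$ is symmetric,
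\[
W(\alpha')-W(\hat\alpha)=\frac2n\ip{\alpha'-\hat\alpha}{J\hat\alpha}+\frac1n\ip{\alpha'-\hat\alpha}{J(\alpha'-\hat\alpha)}\ge\frac{2\Delta(\hat\alpha)}{k}-Ck^{-3/2}.
\]
By the two parts of Theorem~\ref{th:main}, $W(\alpha')\le2V+\delta$ and $W(\hat\alpha)\ge2V-\delta$ with probability at least $1-\delta-o(1)$. On this event, $\Delta(\hat\alpha)\le k\delta+Ck^{-1/2}\le C\delta^{1/3}$.

(b) Let $\bar V\df\E F(B_1)$, so that $V\le\bar V$. We first show that $V<\bar V$. Let $a^*(z)$ be the maximizer in the definition of $F(z)$, which is unique for almost every $z$. Suppose that a sequence of admissible pairs has values tending to $\bar V$. The margin between the best and the second-best action at $B_1$ has a fixed law with no atom at zero. Hence $\Prob[a\ne a^*(B_1)]\to0$ along the sequence, and \eqref{eq:commit} gives
\[
\psi(s)\df\E\big|\E[a^*(B_1)\mid B_s]\big|^2\ge s\qquad(0\le s\le1).
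\]
The Hermite expansion of $a^*$ gives $\psi(s)=\sum_{j\ge0}p_js^j$, where $p_j$ is the squared norm of its component of degree $j$ and $\sum_jp_j=1$. Letting $s\uparrow1$ in $(1-\psi(s))/(1-s)\le1$ yields $\sum_jjp_j\le1$. Thus $a^*$ has a weak gradient that is square integrable for the Gaussian measure. A weakly differentiable function on $\R^d$ with finitely many values is constant. But $a^*$ equals $a$ near each $a\in\cA_0$, which is a contradiction.

Now use the notation of Section~\ref{sec:upper}. The function $F$ is $1$-Lipschitz and positively homogeneous. For fixed $c^\circ\in\cC$, Gaussian concentration gives
\[
\Prob\Big[\frac1n\sum_iF((\Gamma c^\circ)_i)<|c^\circ|\bar V-\eta\Big]\le e^{-n\eta^2/2}.
\]
Suppose that $T/n$ is small enough in terms of $\eta$. With probability tending to one, none of these events occurs, $\|\Gamma\|\le3\sqrt N$, $\|R\|\le\eta\sqrt n$, and $W(\alpha)\le(1+\tau)V+\eta$. The first identity in \eqref{eq:key} then gives $\|J\alpha-\Gamma\hat c\|_n\le C(\eta+|\tau|)$. Since $|\hat c|\ge1-\eta$, we obtain
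\[
\Delta(\alpha)\ge\bar V-V-C(\eta+|\tau|).
\]
Choose first $\eta$ and then $\kappa$ small enough.
\end{proof}

In the SK game with $\tau=1$, the automata therefore learn an approximate Nash equilibrium of nearly maximum welfare, in a time independent of $n$. Part (b) shows that no fast rule can guarantee approximate pure equilibria for all $\tau$.

\subsection{An explicit automaton}

For the SK game, a design in closed form comes very close to the limit. Let $\Phi$ be the standard normal distribution function, and set
\[
s_k\df\frac{k+1}{K+1}\quad(-1\le k\le K),\qquad\sigma_k^2\df\frac2\pi\big(\arcsin s_k-\arcsin s_{k-1}\big).
\]
The agent starts with a score $\beta_0\sim\mathcal N(0,s_0)$, adds its standardized surprises to the score, and chooses by a probit rule:
\begin{equation}\label{eq:probit}
\beta_{k+1}=\beta_k+\frac{y(k)}{\sigma_k\sqrt{K+1}},\qquad x(k)\text{ gives the action $+1$ probability }\Phi\Big(\frac{\beta_k}{\sqrt{1-s_k}}\Big).
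\end{equation}
At $k=K$, it plays the sign of $\beta_K$. For $k<K$ the strategy determines the score, so \eqref{eq:probit} defines kernels $\Lambda_k^\circ$.

In the reference chain, $\beta_k$ is a Brownian motion sampled at time $s_k$, and $M_k=\E[\operatorname{sign}\beta_K\mid\beta_k]$. Up to a time change, this martingale appears in \cite{EN}. The signs of two standard Gaussians with correlation $s$ have correlation $(2/\pi)\arcsin s$, so $\E M_k^2=(2/\pi)\arcsin s_k$. Conditions (a) and (b) of Definition~\ref{def:design} follow. Condition (c) is obtained from \eqref{eq:smooth} at an arbitrarily small loss. Before smoothing, the value is
\[
\sqrt{\frac{2}{\pi(K+1)}}\sum_{k=0}^{K-1}\sigma_k\ \xrightarrow[K\to\infty]{}\ \frac2\pi\int_0^1(1-s^2)^{-1/4}\,ds=0.7627\ldots
\]
This is more than $99.9\%$ of the numerical value of $P_*$, and it does not rely on \cite{Chen}.

\section{Conclusions}\label{sec:conclusions}

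In Gaussian polymatrix games on the complete graph, the welfare that can be learned in $o(n)$ rounds has the sharp limit $(1+\tau)V$. Automata that compare their own noisy utilities with aspiration levels approach it in a time independent of the number of agents. On this time scale, exact measurements, communication and central control give no asymptotic gain. In the SK game, the limit is the fraction $\sqrt{(1+\tau)/2}$ of the maximum welfare.

The automata count periods from a common start, and we have not bounded their learning time explicitly in terms of the accuracy. We have not shown that the original APLA updates reach the limit. Sparse networks and non-Gaussian payoffs remain open, as does the exact range of $\tau$ in which approximate pure equilibria can be learned quickly.

\end{document}
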